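\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\El}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Vol}{\operatorname{Vol}}
\newcommand{\eps}{\varepsilon}

\title{Positive Correlation Matrices in High Dimensions:\\ Volume, Threshold, and a Common Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The signs of the $d=n(n-1)/2$ correlations in a uniformly distributed $n\times n$ correlation matrix are pairwise independent fair coins. We show that the probability that all are positive is nevertheless far above $2^{-d}$: its logarithm is asymptotic to $-\tfrac12n^{3/2}\sqrt{\log n}$. More generally, we determine the log-probability that all correlations exceed a given nonpositive floor, with a polynomially small relative error. The Poisson approximation for extreme correlations stays valid on this scale until the floor reaches one half of the typical smallest correlation, and it fails beyond that threshold. Positivity alone forces a common factor: a uniform draw from the nonnegative correlation matrices has one dominant eigenvalue, asymptotic to $\sqrt{n\log n}$, above a Marchenko--Pastur bulk. We also find the sharp exponent of the probability that $n$ random vectors in $\R^\nu$ are pairwise acute, for every sequence $\nu\to\infty$. Finally, a fraction at most $e^{-cn^2}$ of the nonnegative correlation matrices is completely positive.

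\textbf{MSC2020 subject classifications:} Primary 60B20, 60F10; secondary 15B48, 52A23, 62H20, 05C80.
\end{abstract}

\section{Introduction}

In many applications, such as stock returns and test scores, all correlations are expected to be positive. The relevant parameter space is then a single orthant of the elliptope $\El_n$ of $n\times n$ correlation matrices,
$$
\El_n^+=\{C\in\R^{n\times n}:C=C',\ C\succeq0,\ C_{ii}=1,\ C_{ij}\geq0\},
$$
which we view as a convex body of dimension $d=n(n-1)/2$. \citet{Hansen} describes where the volume of $\El_n$ lies. He shows that the entries of a uniform draw are pairwise independent, and he uses this to derive Poisson limits for the extreme correlations. At extreme thresholds, the entries therefore behave as if they were independent. This paper finds where that description ends, what replaces it, and how large $\El_n^+$ is.

These questions arise in three settings. First, the relative volume of $\El_n^+$ is the probability that a uniform prior assigns to the hypothesis that all correlations are positive, and the shape of $\El_n^+$ determines what else that hypothesis implies a priori. Second, the same quantity is the probability that a high-dimensional random geometric graph is complete. Third, $\El_n^+$ is a section of the doubly nonnegative cone, which is the standard relaxation of the completely positive cone in optimization.

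There are two ways to keep every correlation above a floor. One can suppress the offending entries individually, or one can add a common factor that lifts all entries together. Theorem~\ref{thm:floor} gives the balance between the two, for the uniform law and for the sample correlation matrix of $n$ independent Gaussian variables with any number $\nu\geq n+1$ of observations. Under the uniform law the smallest correlation is typically about $-2\sqrt{\log n/n}$, and the first mechanism gives way to the second at half of this value (Corollary~\ref{cor:uniform}). At floor zero the result is
\begin{equation}\label{eq:head}
\log\frac{\Vol(\El_n^+)}{\Vol(\El_n)}=-\frac{n^{3/2}}{2}\Bigl(m_n+\frac1{m_n}+O(m_n^{-3})\Bigr),\qquad m_n=\sqrt{\log\frac{n}{2\pi}}.
\end{equation}
Theorem~\ref{thm:factor} shows that the common factor is present in almost all of $\El_n^+$ and determines its size. Theorem~\ref{thm:all} extends the leading term of (\ref{eq:head}) to every growing sample size, including $\nu\ll n$. Corollary~\ref{cor:cp} concerns complete positivity.

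Earlier work on extreme sample correlations, including \citet{Jiang}, \citet{HMY} and \citet{Hansen}, treats thresholds that are crossed by a bounded number of entries. The closest work on our problem concerns random geometric graphs. \citet{DGLU} bound clique probabilities in high dimensions, and \citet{DLW} give upper and lower bounds on the exponential decay rate of the probability that the graph is complete. To our knowledge, these bounds do not identify the leading constant for $1\ll\nu=O(n^2)$. When $\nu$ is a large multiple of $n^2$, \citet{MSX} and \citet{HMS} bound clique probabilities to first order in $n/\sqrt\nu$, in their work on Ramsey numbers. \citet{KSZ} determine the volume radii of the completely positive and copositive cones, and hence of the cones between them, up to constant factors. This fixes log-volumes within $O(n^2)$, which is larger than the whole of (\ref{eq:head}). The lifting of the entries is analogous to entropic repulsion of the Gaussian free field \citep{BDZ}.

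The proof of Theorem~\ref{thm:floor} leaves out one variable at a time, as in the cavity analysis of the perceptron by \citet{ST}. Given the others, a variable is a Gaussian vector confined to a polyhedron. We show that this polyhedron acts on each constraint through a single number, the squared length of its barycenter, and the divergence theorem gives an equation for that number. The first step adapts the principle of \citet{Sudakov} that most projections are Gaussian; see \citet{EK} for pointwise versions under log-concavity. The proof of Theorem~\ref{thm:all} combines the container method of \citet{KW} with spherical rearrangement.

\section{Results on Volume}\label{sec:volume}

We write $\iota$ for the vector of ones and $\|\cdot\|$ for the Euclidean or operator norm. The standard normal density and distribution function are $\phi$ and $\Phi$, and $h=\phi/\Phi$. For $x\in[-1,1]$ let
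$$
\El_n[x]=\{C\in\El_n:\min_{i<j}C_{ij}\geq x\},\qquad V_n(x)=\Vol(\El_n[x]),
$$
so that $\El_n[0]=\El_n^+$. \citet[theorem~1]{Hansen} shows that a floor on the eigenvalues amounts to contracting $\El_n$ toward $I_n$. For a floor on the entries, the natural center of contraction is $\iota\iota'$.

\begin{proposition}\label{prop:hom}
The function $V_n(x)^{1/d}$ is concave on $[-1,1]$, and $V_n(x)/(1-x)^d$ is nondecreasing on $[-1,1)$.
\end{proposition}

\noindent{\bf Proof.}
The set $\{(C,x):C\in\El_n[x]\}$ is convex, so the first claim is the Brunn--Minkowski inequality. If $x<y$ and $1-t=(1-y)/(1-x)$, then $t\iota\iota'+(1-t)\El_n[x]\subseteq\El_n[y]$, which gives the second.\hfill$\square$

\medskip
Here the contraction gives only an inclusion, and the problem is to decide when it captures the volume. Let $z_1,\ldots,z_n$ be independent $N(0,I_\nu)$ vectors and let $C_{ij}=z_i'z_j/(\|z_i\|\|z_j\|)$. For $\nu\geq n$, $C$ has the LKJ distribution with $\eta=(\nu-n+1)/2$, and $\nu=n+1$ gives the uniform law on $\El_n$; see \citet{Hansen}. Pearson correlations from $T$ observations correspond to $\nu=T-1$.

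For $\beta>0$ and $s\geq0$, let $m=m_\beta(s)$ be the positive solution of
\begin{equation}\label{eq:fixed}
\frac{\beta m}{m+h(s+m)}=h(s+m).
\end{equation}
It exists and is unique, because the left side increases in $m$ from $0$ to $\beta$ and the right side decreases to $0$. It is decreasing in $s$. Define
$$
f_\beta(s)=h(s+m_\beta(s)),\qquad \Psi_\beta(s)=\int_s^\infty f_\beta(t)\,dt.
$$
With $f=f_\beta(s)$ we have $m=f^2/(\beta-f)$, and differentiation verifies the closed form
$$
\Psi_\beta(s)=-\log\Phi(s+m)-\frac{f^2}{2}+\beta^2\Bigl\{\frac{f}{\beta-f}+\log\Bigl(1-\frac f\beta\Bigr)\Bigr\}.
$$

\begin{theorem}[Entrywise floor]\label{thm:floor}
Let $n\geq2$ and $\nu\geq n+1$ be integers, and let $\beta=\sqrt\nu/(n-1)$. For $0\leq s\leq3\sqrt{\log\nu}$,
$$
-\log\Pr\Bigl(\min_{i<j}C_{ij}\geq-\frac{s}{\sqrt\nu}\Bigr)=\bigl(1+O(\nu^{-1/100})\bigr)\,d\,\Psi_\beta(s),
$$
with an absolute implied constant.
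\end{theorem}

The exponent $1/100$ has not been optimized. The quantity $f_\beta(s)$ is the marginal cost, per entry, of raising the floor. Independent entries would give the marginal cost $h(s)$, and a common factor offers the constant marginal cost $\beta$. For small $\beta$ the smaller of the two applies:
\begin{equation}\label{eq:min}
\frac{\min\{\beta,h(s+\sqrt\beta)\}}{1+\sqrt\beta}\leq f_\beta(s)\leq\min\{\beta,h(s)\}.
\end{equation}
The upper bound is immediate from (\ref{eq:fixed}). For the lower bound, either $m\leq\sqrt\beta$ and $f\geq h(s+\sqrt\beta)$, or $m>\sqrt\beta$ and $f=\beta/(1+f/m)\geq\beta/(1+\sqrt\beta)$. Under the uniform law $\beta\sim n^{-1/2}$, and the number $m_n$ in (\ref{eq:head}) solves $\phi(m_n)=n^{-1/2}$.

\begin{corollary}[Threshold for the Poisson approximation]\label{cor:uniform}
As $n\to\infty$, uniformly for $0\leq s\leq3\sqrt{\log n}$,
$$
-\log\frac{V_n(-s/\sqrt{n+1})}{\Vol(\El_n)}=\bigl(1+O(n^{-1/100})\bigr)\,d\times
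\begin{cases}
\Phi(-s),& s\geq m_n,\\[1mm]
\Phi(-m_n)+(m_n-s)/\sqrt n,& s\leq m_n.
\end{cases}
$$
In particular, (\ref{eq:head}) holds.
\end{corollary}

The first line is asymptotic to the expected number of entries below the floor, so it is the Poisson prediction. It remains correct until that number is of order $n^{3/2}/\sqrt{\log n}$. The second line says that, from this threshold to floor zero, the contraction of Proposition~\ref{prop:hom} accounts for the log-volume to the stated precision. Since the error is polynomially small, the corollary also gives every further term of (\ref{eq:head}) in powers of $1/m_n$.

\section{The Common Factor, the Spectrum, and the Smallest Correlation}\label{sec:factor}

We next describe a typical element of $\El_n^+$. Let $\rho_n=m_n/\sqrt n$.

\begin{theorem}[Common factor]\label{thm:factor}
Let $C$ be uniformly distributed on $\El_n^+$, and let $n\to\infty$.\newline
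(i) With probability tending to one, $\lambda_{\max}(C)$ and all $n$ row sums of $C$ equal $\sqrt n\,(m_n+O(n^{-1/100}))$.\newline
(ii) We have $\sqrt n(C_{12}-\rho_n)\overset{d}{\rightarrow}N(0,1)$ and $\|C-\rho_n\iota\iota'\|=o_p(\sqrt n)$. The empirical spectral distribution of $C$ converges weakly, in probability, to the Marchenko--Pastur law with ratio one.\newline
(iii) The variables $d\min_{i<j}C_{ij}$ and $d\,\lambda_{\min}(C)$ converge jointly in distribution to independent unit exponentials.
\end{theorem}

Conditioning independent Gaussian entries on positivity would make each of them half-normal. In the elliptope each entry instead keeps its Gaussian shape and its variance, and moves about $\sqrt{\log n}$ standard deviations away from zero. By (ii), the leading eigenvector is asymptotically proportional to $\iota$, and every other eigenvalue is of smaller order than the first. A uniform prior restricted to positive correlations is therefore concentrated on matrices with one dominant factor and nearly equal loadings.

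\section{Implications for Random Graphs and Conic Relaxations}

\subsection{Pairwise Acute Vectors in Every Dimension}

Let $p_{n,\nu}$ be the probability that $n$ independent uniform unit vectors in $\R^\nu$ have pairwise nonnegative inner products. This is the probability that all sample correlations are positive, and also the probability that the spherical random geometric graph with edge density $\tfrac12$ is complete. For $\nu<n$ the correlation matrix is singular, and a different argument is needed.

\begin{theorem}[All sample sizes]\label{thm:all}
Let $n\to\infty$ and $\nu=\nu_n\to\infty$.\newline
(i) If $\nu=o(n^2)$, then
$$
-\log p_{n,\nu}\sim\frac{n\nu}{2}\log\Bigl(1+\sqrt{1-(\nu/n^2)^{1/\nu}}\Bigr).
$$
(ii) If $\sqrt\nu/n\to\beta\in(0,\infty]$, then $-\log p_{n,\nu}\sim d\,\Psi_\beta(0)$, where $\Psi_\infty(0)=\log2$.
\end{theorem}

The exponent is thus $\tfrac12n\nu\log2$ for $\nu\ll\log n$, it is $\tfrac12n\sqrt{\nu\log(n^2/\nu)}$ for $\log n\ll\nu\ll n^2$, and it takes the Erd\H{o}s--R\'enyi value $d\log2$ for $\nu\gg n^2$. The theorem also covers both transitions. For large $\beta$, (\ref{eq:fixed}) gives $\Psi_\beta(0)=\log2-(2/\pi)^{3/2}/(3\beta)+O(\beta^{-2})$. The second term is the contribution of triangles, which is the effect exploited by \citet{MSX}.

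\subsection{Complete Positivity}

A matrix is completely positive if it equals $BB'$ for some entrywise nonnegative $B$. Every element of $\El_n^+$ has this property when $n\leq4$. In high dimensions almost none does.

\begin{corollary}\label{cor:cp}
There is a $c>0$ such that, for all large $n$, the completely positive matrices make up a fraction at most $e^{-cn^2}$ of $\Vol(\El_n^+)$.
\end{corollary}

Nonnegativity needs only a weak factor, which costs $o(n^2)$ in log-volume by (\ref{eq:head}). Complete positivity with a weak factor forces the columns of $B$ to be nearly sparse, and this costs order $n^2$.

\section{Conclusion}

The entries of a random correlation matrix behave like independent variables far into the tail, but only up to a threshold. Beyond it, a common factor is the cheaper way to meet an entrywise floor. This mechanism determines the volume of the nonnegative part of the elliptope and the structure of its typical element.

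Our results are stated for integer $\nu$, and the polynomial error bound is proved only for $\nu\geq n+1$. We do not know the true size of that error, or whether the second eigenvalue of a uniform draw from $\El_n^+$ stays bounded.

\appendix
\setcounter{equation}{0}\renewcommand{\theequation}{A.\arabic{equation}}
\section{Proofs of Main Results}

Until the end of the proof of Theorem~\ref{thm:factor}, $\nu\geq n+1$ is large, implied constants are absolute, and $\beta=\sqrt\nu/(n-1)\geq\nu^{-1/2}$. We set
$$
L=\log\nu,\quad K=\nu^{4/5},\quad\eps=\nu^{-1/11},\quad\delta=\nu^{-1/24},\quad\kappa=\delta^{1/4},\quad\omega=e^{-L^3}.
$$
We first impose the floor on $X_{ij}=z_i'z_j/\sqrt\nu$. Let $P_k(s)=\Pr(X_{ij}\geq-s\text{ for all }i<j\leq k)$, with $P_0=P_1=1$. Let $Q_s$ be the law of $(z_1,\ldots,z_n)$ given this event for $k=n$.

Since $h'(u)=-h(u)(u+h(u))\in(-1,0)$, we have
\begin{equation}\label{eq:h}
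\tfrac12\leq-(\log h)'(u)\leq u+1\qquad\text{for }u\geq0.
\end{equation}
If $m_\beta(s)\geq1$, then (\ref{eq:fixed}) gives $f_\beta(s)\geq\beta/2$, and otherwise $f_\beta(s)\geq h(s+1)$. Hence, for $0\leq s\leq L$,
\begin{equation}\label{eq:flow}
f_\beta(s)\geq\min\{\tfrac12\nu^{-1/2},h(s+1)\}\geq e^{-2L^2/3},\qquad s+m_\beta(s)\leq L+1.
\end{equation}

Let $\gamma$ be the standard Gaussian measure on $\R^\nu$. For a closed convex set $\Pi$ with $\gamma(\Pi)>0$, let $\gamma_\Pi$ be $\gamma$ conditioned on $\Pi$, let $b=b(\Pi)$ be its barycenter, and let $m(\Pi)=\|b\|^2/\sqrt\nu$. Every exponential tilt of $\gamma_\Pi$ has covariance at most $I_\nu$ \citep{BL}. For $x\sim\gamma_\Pi$ and $\theta\in\R^\nu$ it follows that
\begin{equation}\label{eq:sub}
\E e^{\theta'(x-b)}\leq e^{\|\theta\|^2/2},\qquad\Pr\bigl(|\theta'(x-b)|>t\|\theta\|\bigr)\leq2e^{-t^2/2}.
\end{equation}
By (\ref{eq:sub}) and Jensen's inequality, conditioning $\gamma_\Pi$ on an event of probability at least $e^{-a}$ moves its barycenter by at most $\sqrt{2a}$.

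Among any $\nu+2$ vectors in $\R^\nu$, two have a nonnegative inner product. So for i.i.d.\ vectors $x,y$ with any distribution,
\begin{equation}\label{eq:pair}
\Pr(x'y\geq0)\geq\tbinom{\nu+2}{2}^{-1}\geq\nu^{-2}.
\end{equation}

\begin{lemma}\label{lem:prior}
(i) The function $\log P_n$ is concave and nondecreasing on $\R$, with slope at most $d\beta$. (ii) $P_n(L)\geq1-\nu^2e^{-L^2/4}$. (iii) For $s\geq0$, $P_{n-2}(s)/P_n(s)\leq e^K$.
\end{lemma}

\noindent{\bf Proof.}
(i) The Gram matrix $W=(z_i'z_j)$ has density proportional to $\det(W)^{(\nu-n-1)/2}e^{-\operatorname{tr}(W)/2}$ on the positive definite cone. This density is log-concave, so $P_n$ is log-concave by \citet{Prekopa}. For $t>0$, the translation $W\mapsto W+t\sqrt\nu\,\iota\iota'$ maps the event for $s+t$ into the event for $s$. It multiplies the density by at least $e^{-nt\sqrt\nu/2}=e^{-d\beta t}$.

(ii) We have $\E e^{tX_{12}}=(1-t^2/\nu)^{-\nu/2}\leq e^{t^2}$ for $t^2\leq\nu/2$. Take $t=-L/2$ and apply Markov's inequality and a union bound.

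(iii) Let $a_k=\log(P_{k-1}(s)/P_k(s))\geq0$, so that $a_1=0$. By (i) and (ii), $\sum_{k\leq n}a_k\leq d\beta L+\log2\leq\nu^{3/2}L$. Given an admissible $(z_1,\ldots,z_k)$, let $\Pi$ be the set of admissible positions for a further vector. The conditional probability that one more vector is admissible is $\gamma(\Pi)$, and for two more vectors it is at least $\nu^{-2}\gamma(\Pi)^2$ by (\ref{eq:pair}). The Cauchy--Schwarz inequality gives $P_kP_{k+2}\geq\nu^{-2}P_{k+1}^2$, that is, $a_{k+2}\leq a_{k+1}+2L$. Therefore, for $j\leq n$,
$$
a_j^2=\sum_{k<j}(a_{k+1}-a_k)(a_{k+1}+a_k)\leq4L\sum_{k\leq n}a_k\leq4\nu^{3/2}L^2,
$$
and $a_{n-1}+a_n\leq4\nu^{3/4}L\leq K$.\hfill$\square$

\begin{lemma}[Inner products in a convex set]\label{lem:convex}
Let $\Pi$ be closed and convex with $\gamma(\Pi)\geq e^{-K}$, and let $m=m(\Pi)$. For $y\in\R^\nu$, put $U=x'y/\sqrt\nu$ with $x\sim\gamma_\Pi$. Call $y$ regular for $\Pi$ if $|\|y\|^2/\nu-1|\leq\eps$ and
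\begin{equation}\label{eq:sand}
\Phi(t-m-\eps)-\omega\leq\Pr(U\leq t)\leq\Phi(t-m+\eps)+\omega\qquad\text{for all }t.
\end{equation}
(i) The regular vectors have $\gamma_\Pi$-measure at least $1-\omega$.\newline
(ii) If $y$ is regular and $0\leq s\leq L$, then $\Pr(U\geq-s)\geq\tfrac13$, and the density $g$ of $U$ satisfies
\begin{align}
g(t)/\Pr(U\geq-s)&=(1+O(\delta))h(s+m)+O(e^{-L^2})\quad\text{for }|t+s|\leq\eps,\label{eq:dens}\\
\E[U\mid U\geq-s]&=m+h(s+m)+O(\delta).\label{eq:mean}
\end{align}
\end{lemma}

\noindent{\bf Proof.}
(i) We have $\|b\|\leq\sqrt{2K}$. By Gaussian concentration of the norm, both $\|x\|$ and $\|x-b\|$ equal $\sqrt\nu(1+O(\nu^{-1/10}))$ outside a set of $\gamma_\Pi$-measure at most $e^{-K}$. This gives the condition on $\|y\|$.

Let $G_y(t)=\gamma_\Pi\{x:(x-b)'y\leq t\sqrt\nu\}$. Its average over $y\sim\gamma$ is $\bar G(t)=\E\Phi(t\sqrt\nu/\|x-b\|)$, so
\begin{equation}\label{eq:avg}
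\Phi(t-\tfrac\eps4)-e^{-K}\leq\bar G(t)\leq\Phi(t+\tfrac\eps4)+e^{-K}\qquad\text{for }|t|\leq L^2+1.
\end{equation}
If $\|y-w\|\leq5\sqrt K$, then (\ref{eq:sub}) and $5L^2\sqrt{K/\nu}\leq\eps/4$ give
\begin{equation}\label{eq:lip}
G_y(t)\leq G_w(t+\tfrac\eps4)+2e^{-L^4/2}.
\end{equation}

Fix $t$, and suppose that $A=\{y:G_y(t)>\bar G(t+\frac\eps4)+\frac\omega2\}$ has $\gamma(A)\geq e^{-2K}$. By the Gaussian isoperimetric inequality, the $5\sqrt K$-neighborhood of $A$ has measure at least $1-e^{-4K}$. By (\ref{eq:lip}), every $w$ in this neighborhood has $G_w(t+\frac\eps4)\geq\bar G(t+\frac\eps4)+\frac\omega4$. Averaging over $w\sim\gamma$ contradicts the definition of $\bar G$, because $e^{-4K}=o(\omega)$. Thus $\gamma(A)<e^{-2K}$, and hence $\gamma_\Pi(A)<e^{-K}$. The same argument applies to $\{y:G_y(t)<\bar G(t-\frac\eps4)-\frac\omega2\}$.

Take a union bound over a grid of mesh at most $\eps/4$ in $[-L^2,L^2]$, and use (\ref{eq:avg}), monotonicity in $t$, and $\Phi(1-L^2)=o(\omega)$. Outside a set of $\gamma_\Pi$-measure $o(\omega)$, $G_y(t)$ lies between $\Phi(t-\frac{3\eps}4)-\omega$ and $\Phi(t+\frac{3\eps}4)+\omega$ for all $t$. Finally, (\ref{eq:sub}) gives $|b'y/\sqrt\nu-m|\leq\eps/4$ outside a set of $\gamma_\Pi$-measure at most $2e^{-L^4/2}$. This proves (i).

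(ii) By (\ref{eq:sand}), $\Pr(U\geq-s)=\Phi(s+m)+O(\eps)\geq\frac13$. We take the version of $g$ given by integration over hyperplanes. Both $g$ and its distribution function $G$ are log-concave.

Suppose first that $s+m\leq2L$. Then $\log G(t)=\log\Phi(t-m)+O(\eps L)$ for $|t+s|\leq1$. The derivative of the concave function $\log G$ lies between its forward and backward difference quotients, and $|(\log\Phi)''|\leq1$. With step length $\sqrt{\eps L}\leq\delta$, this gives $g(t)/G(t)=h(t-m)+O(\delta)$ for $|t+s|\leq\eps$. Here $h(t-m)\geq h(\eps)>\frac12$, so $g(t)=(1+O(\delta))\phi(s+m)$, and (\ref{eq:dens}) follows.

Suppose next that $s+m>2L$. By (\ref{eq:sand}), $g\geq\frac14$ somewhere in $[m-1,m+1]$. Unimodality then gives $\min\{g(t),\frac14\}\leq G(t+1)\leq e^{-L^2}$ for $|t+s|\leq\eps$. Since also $h(s+m)\leq e^{-L^2}$, (\ref{eq:dens}) holds again.

The Kolmogorov distance between $U-m$ and $N(0,1)$ is $O(\eps)$, and $U-m$ has uniformly sub-Gaussian tails by (\ref{eq:sub}). Integration by parts, with truncation at $\pm L$, gives (\ref{eq:mean}).\hfill$\square$

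\medskip
Fix $0\leq s\leq L$, and abbreviate $m_*=m_\beta(s)$ and $f_*=f_\beta(s)$. Define
$$
\Pi_i=\{x:x'z_j\geq-s\sqrt\nu\text{ for all }j\neq i\},\qquad m_i=m(\Pi_i),\qquad F_i=h(s+m_i),
$$
and let $\Pi_{ik}$ be the polyhedron in which the constraint $j=k$ is also omitted. Under $Q_s$, the law of $z_i$ given the other vectors is $\gamma_{\Pi_i}$. Let $\mathcal G_i$ be the event that, for every $k\neq i$, $\gamma(\Pi_{ik})\geq e^{-K}$ and $z_k$ is regular for $\Pi_{ik}$. This event does not depend on $z_i$.

\begin{lemma}[Equation for the barycenter]\label{lem:fixed}
We have $Q_s(\bigcap_i\mathcal G_i)\geq1-e^{-L^2}$. On $\mathcal G_i$, $m(\Pi_{ik})=m_i+O(\eps)$ for all $k\neq i$, and
$$
m_i\leq m_*+\kappa,\qquad\text{and either}\quad m_i\geq m_*-\kappa\quad\text{or}\quad m_i+F_i<\sqrt\delta.
$$
\end{lemma}

\noindent{\bf Proof.}
By Lemma~\ref{lem:prior}(iii), $Q_s(\gamma(\Pi_{ik})<e^{-K})\leq e^{-2K}P_{n-2}(s)/P_n(s)\leq e^{-K}$. Given the other $n-2$ vectors, $(z_i,z_k)$ is a pair of independent draws from $\gamma_{\Pi_{ik}}$, conditioned on an event of probability at least $\nu^{-2}$ by (\ref{eq:pair}). By Lemma~\ref{lem:convex}(i), the total probability of failure is at most $n^2(e^{-K}+\nu^2\omega)\leq e^{-L^2}$.

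Work on $\mathcal G_i$. The measure $\gamma_{\Pi_i}$ is $\gamma_{\Pi_{ik}}$ conditioned on an event of probability at least $\frac13$. The two barycenters therefore differ by $O(1)$, and $m(\Pi_{ik})=m_i+O(\sqrt{K/\nu})$. By (\ref{eq:h}), we may replace $m(\Pi_{ik})$ by $m_i$ in (\ref{eq:dens}) and (\ref{eq:mean}).

Let $b=b(\Pi_i)$, and let $g_k$ be the density of $x'z_k/\sqrt\nu$ at the endpoint $-s$ when $x\sim\gamma_{\Pi_i}$. Then
$$
g_k=(1+O(\delta))F_i+O(e^{-L^2}),\qquad b'z_k/\sqrt\nu=m_i+F_i+O(\delta).
$$
The divergence theorem, applied to the Gaussian density on the polyhedron $\Pi_i$, gives the exact identity $b=\nu^{-1/2}\sum_{k\neq i}g_kz_k$. Taking the inner product with $b$ yields
$$
\beta m_i=\frac1{n-1}\sum_{k\neq i}g_k\,\bigl(m_i+F_i+O(\delta)\bigr).
$$
If $m_i+F_i\geq\sqrt\delta$, it follows that
\begin{equation}\label{eq:approx}
\frac{\beta m_i}{m_i+F_i}=(1+O(\sqrt\delta))F_i+O(e^{-L^2}).
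\end{equation}
The left side is increasing in $m_i$ and equals $f_*$ at $m_*$. If $m_i>m_*+\kappa$, then (\ref{eq:approx}) applies and its left side is at least $f_*$, whereas $F_i\leq e^{-\kappa/2}f_*$ by (\ref{eq:h}). This is impossible, since $\sqrt\delta=\kappa^2$ and $e^{-L^2}=o(\kappa f_*)$ by (\ref{eq:flow}). If $m_i<m_*-\kappa$ and $m_i+F_i\geq\sqrt\delta$, then the left side is at most $f_*$ and $F_i\geq e^{\kappa/2}f_*$, which is impossible for the same reason.\hfill$\square$

\begin{lemma}[Marginal cost]\label{lem:slope}
At every $s\in[0,L]$ where $\log P_n$ is differentiable, $(\log P_n)'(s)=(1+O(\kappa L))\,d\,f_\beta(s)$.
\end{lemma}

\noindent{\bf Proof.}
\textit{Lower bound.} For $0<\tau\leq\eps$, consider the $d$ disjoint events on which one specified $X_{ij}$ lies in $[-s-\tau,-s)$ and all the others are at least $-s$. Let $U=x'z_2/\sqrt\nu$ with $x\sim\gamma_{\Pi_{12}}$. Integrating over $z_1$ first gives
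$$
\frac{P_n(s+\tau)-P_n(s)}{P_n(s)}\geq d\,\E_{Q_s}\Bigl[\mathbf 1_{\mathcal G_1}\frac{\Pr(-s-\tau\leq U<-s)}{\Pr(U\geq-s)}\Bigr],
$$
where the inner probabilities are over $x$. On $\mathcal G_1$ we have $F_1\geq(1-O(\kappa L))f_*$, by Lemma~\ref{lem:fixed}, (\ref{eq:h}) and (\ref{eq:flow}). Apply (\ref{eq:dens}), divide by $\tau$, and let $\tau\downarrow0$.

\textit{Upper bound.} If $f_*\geq\beta/(1+\kappa)$, the bound follows from Lemma~\ref{lem:prior}(i). Otherwise (\ref{eq:fixed}) gives $f_*>\kappa m_*$. In that case $m_1<m_*-\kappa$ would imply $F_1\geq f_*>\kappa^2=\sqrt\delta$, which Lemma~\ref{lem:fixed} excludes on $\mathcal G_1$. So $F_1\leq(1+O(\kappa L))f_*$ on $\mathcal G_1$. With $\tau=\nu^{-3}$, a union bound, (\ref{eq:dens}) and (\ref{eq:flow}) give
$$
q:=Q_s\bigl(\min_{i<j}X_{ij}<-s+\tau\bigr)\leq(1+O(\kappa L))\,d\tau f_*+de^{-L^2}=(1+O(\kappa L))\,d\tau f_*.
$$
In particular $q=O(1/\nu)$. By concavity,
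$$
\tau(\log P_n)'(s)\leq\log P_n(s)-\log P_n(s-\tau)=-\log(1-q),
$$
and the bound follows.\hfill$\square$

\medskip
\noindent{\bf Proof of Theorem~\ref{thm:floor}.}
Bounded values of $\nu$ are absorbed by the implied constant. Let $0\leq s\leq4\sqrt L$. Since $m_\beta$ is decreasing, (\ref{eq:h}) and (\ref{eq:flow}) give $f_\beta(s+a)\geq e^{-(L+3)a}f_\beta(s)$ for $0\leq a\leq1$. Hence
\begin{equation}\label{eq:psi}
|(\log\Psi_\beta)'(s)|=O(L),\qquad\Psi_\beta(s)\geq\nu^{-10}.
\end{equation}
Integrate Lemma~\ref{lem:slope} from $s$ to $L$. The boundary terms $\log P_n(L)$ and $d\Psi_\beta(L)$ are smaller in absolute value than any power of $1/\nu$, by Lemma~\ref{lem:prior}(ii) and (\ref{eq:min}). Therefore
$$
-\log P_n(s)=(1+O(\kappa L))\,d\,\Psi_\beta(s).
$$

Let $p(s)$ be the probability in the theorem. On $\bigcap_i\mathcal G_i$ all $\|z_i\|^2$ are at least $(1-\eps)\nu$, so $p(s)\geq(1-e^{-L^2})P_n((1-\eps)s)$. Unconditionally, $C$ is independent of the norms, and all $\|z_i\|^2$ are at most $(1+\eps)\nu$ with probability at least $1-e^{-L^2}$. So $P_n((1+\eps)s)\geq(1-e^{-L^2})p(s)$. The theorem follows from (\ref{eq:psi}), since $\kappa L+\eps L^2=O(\nu^{-1/100})$.\hfill$\square$

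\medskip
\noindent{\bf Proof of Corollary~\ref{cor:uniform}.}
Here $\beta=n^{-1/2}(1+O(1/n))$, and $\Phi(t)=1-O(\beta)$ whenever $t\geq0$ and $\phi(t)\leq\beta$. Thus $\min\{\beta,h(t)\}=(1+O(\beta))\min\{n^{-1/2},\phi(t)\}$ for $t\geq0$. The function
$$
J(s)=\int_s^\infty\min\{n^{-1/2},\phi(t)\}\,dt
$$
is the piecewise expression in the corollary, and its logarithmic derivative is $O(\sqrt L)$ for $s\leq4\sqrt L$. So (\ref{eq:min}) gives $\Psi_\beta(s)=(1+O(n^{-1/5}))J(s)$, and Theorem~\ref{thm:floor} applies. For (\ref{eq:head}), use $\Phi(-m_n)=n^{-1/2}(m_n^{-1}+O(m_n^{-3}))$.\hfill$\square$

\medskip
\noindent{\bf Proof of Theorem~\ref{thm:factor}.}
Take $\nu=n+1$ and $s=0$, so that $C$ is uniform on $\El_n^+$ under $Q_0$. In this proof $m_n$ is the constant in (\ref{eq:head}), and we write $m(\Pi_i)$ for the variables of Lemma~\ref{lem:fixed}.

(i) Since $h(m_*)<\beta$, we have $m_*\geq1$. Then (\ref{eq:fixed}) gives $h(m_*)=\beta(1+O(\beta))$, and (\ref{eq:h}) gives $m_*=m_n+O(n^{-1/2})$. Because $m+h(m)\geq h(0)$ for $m\geq0$, the last alternative in Lemma~\ref{lem:fixed} cannot occur. Thus $m(\Pi_i)=m_n+O(\kappa)$ on $\mathcal G_i$. By (\ref{eq:mean}), each $X_{ik}$ then has conditional mean $m_n+O(\kappa)$ given $(z_j)_{j\neq i}$.

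By (\ref{eq:sub}), all $X_{ik}$ are at most $2L$ outside an event whose probability is smaller than any power of $1/n$. Hence $S_i=\sum_{k\neq i}z_k$ has $\|S_i\|^2=O(n^{5/2}L)$. Another application of (\ref{eq:sub}) shows that, with probability tending to one, every $\sum_{k\neq i}X_{ik}=z_i'S_i/\sqrt\nu$ is within $L\|S_i\|/\sqrt\nu=O(n^{3/4}L^{3/2})$ of its conditional mean. Also $C_{ik}=(1+O(\eps))X_{ik}/\sqrt\nu$, and these terms are nonnegative. This gives the row sums. The largest eigenvalue of a nonnegative matrix lies between its smallest and largest row sums.

(ii) On $\mathcal G_1$, the conditional law of $X_{12}$ is that of $U$ given $U\geq0$, where $U$ satisfies (\ref{eq:sand}) with $m=m_n+O(\kappa)\to\infty$. With the tail bound (\ref{eq:sub}), it follows that $\sqrt n(C_{12}-\rho_n)$ converges to $N(0,1)$ and that its second moment tends to one.

Let $Z=(z_1,\ldots,z_n)$. The average of a $1$-Lipschitz function over the singular values of $Z/\sqrt\nu$ is $(n\nu)^{-1/2}$-Lipschitz in $Z$. Unconditionally, a fixed deviation from its Marchenko--Pastur limit therefore has probability at most $e^{-cn^2}$. Since $P_n(0)=e^{-o(n^2)}$, the limit also holds under $Q_0$. It passes to $C$ because $\|z_i\|^2=(1+O(\eps))\nu$ for all $i$, and then to the rank-one perturbation $R=C-\rho_n\iota\iota'$. Now
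$$
\frac1n\|R-I_n\|_F^2\geq\frac1n\sum_{i=1}^n\min\{(\lambda_i(R)-1)^2,9\}+\frac{\|R-I_n\|^2-9}{n}.
$$
The expectation of the left side tends to one, by the second moment above. So does the expectation of the first term on the right, because the limiting law has mean one, variance one and support $[0,4]$. Hence $\E\|R-I_n\|^2=o(n)$.

(iii) Put $x_0=(n+1)^{-1/2}$. Corollary~\ref{cor:uniform} at $s=0$ and $s=1$ gives $(V_n(-x_0)/V_n(0))^{1/d}=1+(1+o(1))x_0$. By the two parts of Proposition~\ref{prop:hom}, uniformly in $x\in[0,1]$,
$$
1-x\leq(V_n(x)/V_n(0))^{1/d}\leq1-(1-o(1))x.
$$
As in \citet[theorem~1]{Hansen}, the matrices in $\El_n[x]$ with $\lambda_{\min}\geq a$ form the set $aI_n+(1-a)\El_n[x/(1-a)]$. For $a=u/d$ and $x=v/d$ with fixed $u,v\geq0$, its volume divided by $V_n(0)$ tends to $e^{-u-v}$.\hfill$\square$

\medskip
\noindent{\bf Proof of Theorem~\ref{thm:all}.}
The function $f_\beta(s)$ is continuous in $\beta$, is bounded by $h(s)$, and tends to $h(s)$ as $\beta\to\infty$. Since $\int_0^\infty h=\log2$, part (ii) follows from Theorem~\ref{thm:floor}. By (\ref{eq:min}), $\Psi_\beta(0)\sim\beta\sqrt{2\log(1/\beta)}$ as $\beta\to0$, which gives part (i) for $\nu\geq n+1$.

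Assume now that $\nu\leq n$. Let $\ell=\log(n^2/\nu)$ and $r=(1-e^{-\ell/\nu})^{1/2}$, so that $r\sqrt\nu\to\infty$ and $r\sqrt\nu\leq\sqrt\ell$. Let $v_1,\ldots,v_n$ be independent with the uniform law $\sigma$ on the unit sphere of $\R^\nu$. Let $\sigma_k(t)$ be the normalized measure of the cap $\{x_1\geq t\}$ on the unit sphere of $\R^k$. We use the standard bounds \citep{BGKKLS}
\begin{equation}\label{eq:cap}
\frac{(1-t^2)^{(k-1)/2}}{6t\sqrt k}\leq\sigma_k(t)\leq(1-t^2)^{(k-1)/2},\qquad\sqrt{2/k}<t<1.
\end{equation}
Write $x=(x_1,\sqrt{1-x_1^2}\,u)$ and $y=(y_1,\sqrt{1-y_1^2}\,w)$ with unit vectors $u,w\in\R^{\nu-1}$. For $t\in(0,1)$ put $a=t/(1+t)$. Then
\begin{align}
x_1,y_1\geq\sqrt a\ \text{ and }\ u'w\geq-t\quad&\Longrightarrow\quad x'y\geq0,\label{eq:acute}\\
|x_1|,|y_1|\leq\sqrt a\ \text{ and }\ u'w<-t\quad&\Longrightarrow\quad x'y<0.\label{eq:obtuse}
\end{align}
Fix a small $\xi>0$.

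\textit{Step~1 (lower bound on $p_{n,\nu}$).} By (\ref{eq:acute}), it suffices that all first coordinates are at least $\sqrt a$ and that the residual directions $u_i$ satisfy $|u_i'u_j|\leq t$. These two events are independent. For $t\asymp r$, (\ref{eq:cap}) shows that the first has probability at least $\exp\{-(1+o(1))\frac{n\nu}2\log(1+t)\}$. For the second, add the $u_i$ one at a time.

If $\nu\leq\log^2n$, define $t$ by $(1-t^2)^{(\nu-2)/2}=1/(4n)$, so that $t\sim r$. By a union bound, each step succeeds with conditional probability at least $\frac12$.

If $\nu>\log^2n$, take $t=(1+\xi)\sqrt{\ell/\nu}\sim(1+\xi)r$, and write the new direction as $g/\|g\|$ with $g$ standard Gaussian. By \citet{Sidak}, the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. So $|g'u_j|\leq\sqrt\ell$ for all earlier $j$ with probability at least $(1-e^{-\ell/2})^n\geq e^{-2\sqrt\nu}$. Since $\Pr(\|g\|<\sqrt\nu/(1+\xi))\leq e^{-c_\xi\nu}$, each step succeeds with conditional probability at least $e^{-3\sqrt\nu}$.

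In both cases the second event has probability $e^{-o(n\nu r)}$. Hence $-\log p_{n,\nu}\leq(1+\xi+o(1))\frac{n\nu}2\log(1+r)$.

\textit{Step~2 (large sets contain many obtuse pairs).} Now let $t=(1-\xi)r$, and set
$$
\alpha=4(1+t)^{-(\nu-1)/2}\geq4\sigma_\nu(\sqrt a),\qquad\theta=\tfrac14\sigma_{\nu-1}(t).
$$
We claim that if $\sigma(A)\geq\alpha$, then two independent uniform points of $A$ have a negative inner product with probability at least $\theta$. By \citet{BT}, for bounded nondecreasing $k$ the integral of $k(x'y)$ over $A\times A$ is maximized, among sets of given measure, by a cap. So we may assume that $A$ is a cap centered on the first axis. At least half of its mass lies in $\{|x_1|\leq\sqrt a\}$, and the claim follows from (\ref{eq:obtuse}). Since $1-t^2\geq(1-r^2)^{1-\xi}$, (\ref{eq:cap}) gives
$$
\theta\geq(24\sqrt\ell)^{-1}(\sqrt\nu/n)^{1-\xi}.
$$

\textit{Step~3 (upper bound on $p_{n,\nu}$).} Given any indexed family of unit vectors, start with $A$ equal to the sphere, and repeat the following while $\sigma(A)\geq2\alpha$. Let
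$$
B=\bigl\{x\in A:\sigma\{y\in A:x'y<0\}\geq\tfrac\theta2\sigma(A)\bigr\}.
$$
If some $v_i$ lies in $B$, record the smallest such $i$ and replace $A$ by $\{y\in A:v_i'y\geq0\}$. Otherwise replace $A$ by $A\setminus B$.

We have $\sigma(B)\geq\sigma(A)/2$, for otherwise $A\setminus B$ would contradict Step~2. Every step therefore multiplies $\sigma(A)$ by at most $1-\theta/2$. The set $I$ of recorded indices has size at most
$$
N=1+2\theta^{-1}\log(1/\alpha)=O(\ell n^{1-\xi/2})=o(n).
$$
Running the procedure on $(v_i)_{i\in I}$ alone reproduces the same steps, so the final set is a function of these vectors. If all inner products are nonnegative, then every $v_j$ lies in the final set, which has measure less than $2\alpha$. A union bound over $I$ gives $p_{n,\nu}\leq2^n(2\alpha)^{n-N}$. Since $\nu r\to\infty$,
$$
-\log p_{n,\nu}\geq(1-\xi-o(1))\tfrac{n\nu}2\log(1+r).
$$
Letting $\xi\downarrow0$ completes the proof.\hfill$\square$

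\medskip
\noindent{\bf Proof of Corollary~\ref{cor:cp}.}
By (\ref{eq:head}), it suffices to prove the bound relative to $\Vol(\El_n)$. Fix a small $a>0$ and take $\nu=n+1$. A uniform unit vector $v$ satisfies $\E e^{\theta'v}\leq e^{\|\theta\|^2/(2\nu)}$, and $\iota'C\iota=\|\sum_iv_i\|^2$. Averaging over a Gaussian $\theta$ gives $\E\exp\{\frac{\nu}{4n}\iota'C\iota\}\leq2^{\nu/2}$. So the matrices with $\iota'C\iota>an^2$ make up a fraction at most $2^{\nu/2}e^{-an\nu/4}$ of $\El_n$.

Let $\mathcal K$ be the convex set of completely positive $C\in\El_n$ with $\iota'C\iota\leq an^2$. Such a matrix equals $\sum_l\lambda_ly_ly_l'$ for nonnegative weights $\lambda_l$ and nonnegative unit vectors $y_l$, where $\sum_l\lambda_l=n$ and $\sum_l\lambda_l\|y_l\|_1^2\leq an^2$. The terms with $\|y_l\|_1^2>\sqrt a\,n$ thus have total weight at most $\sqrt a\,n$.

Let $g_{ij}$ and $g_i$ be independent standard normal variables. For any set $Y$ of unit vectors, the Sudakov--Fernique inequality gives
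$$
\E\sup_{y\in Y}\sum_{i<j}g_{ij}y_iy_j\leq\E\sup_{y\in Y}\sum_ig_iy_i.
$$
The right side is at most $\sqrt n$. For $Y=\{\|y\|_1^2\leq\sqrt a\,n\}$ it is at most $w(a)\sqrt n$, where
$$
w(a)=\inf_{t>0}\bigl\{ta^{1/4}+(\E(|g_1|-t)_+^2)^{1/2}\bigr\}\to0\qquad\text{as }a\to0.
$$
Therefore $\E\sup_{C\in\mathcal K}\sum_{i<j}g_{ij}C_{ij}\leq(w(a)+\sqrt a)n^{3/2}$. By Urysohn's inequality, $\Vol(\mathcal K)^{1/d}$ is at most an absolute constant times this expectation divided by $d$. On the other hand, $\Vol(\El_n)^{1/d}\sim\sqrt{2\pi}\,e^{1/4}n^{-1/2}$ \citep[proposition~1]{Hansen}. For sufficiently small $a$ and all large $n$, we conclude that $\Vol(\mathcal K)\leq2^{-d}\Vol(\El_n)$.\hfill$\square$

\end{document}
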